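# Clock synchronization for regime-switching jump diffusions with infinite variation jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regime-switching jump diffusion is sampled with mesh $h_n$ over a horizon $T_n=nh_n\to\infty$, where $nh_n^2\to0$. The jumps are locally stable with any index $1<\beta<2$. A second device records the regime, and its clock has an unknown offset. We find the minimax rate for this offset whenever it is identifiable. If the regimes differ in volatility, the rate is $h_n/\sqrt{T_n}$, which is finer than the mesh. If they share a volatility but differ in the scale of their small jumps, the offset can be resolved below the mesh if and only if $T_nh_n^{1-\beta/2}/\log^{\beta/2}(1/h_n)\to\infty$. In all remaining cases the rate is $1/T_n$. One estimator attains all these rates without knowing the case, the coefficients, the Lévy measures, or $\beta$. Below the mesh it is asymptotically normal and efficient, and it can be studentized.

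*Keywords.* Regime-switching diffusion, clock offset, infinite-variation jumps, minimax rate, local asymptotic normality.

## 1. Introduction

In a switching diffusion, a finite-state Markov chain selects the current dynamics; see Yin and Zhu (2010). Cheng and Masuda (2024) studied high-frequency inference when the chain is observed. Cheng (2026) added infinite-variation jumps. We work with his model, without parametrizing the coefficients:

$$
dX_t=b(X_t,Z_t)\,dt+a_{Z_t}\,dW_t+\sum_{i=1}^m\int_{\mathbb R}z\,\mathbf 1_{\{Z_{t-}=i\}}\widetilde N_i(dt,dz).\tag{1.1}
$$

Here

- $(Z_t)_{t\in\mathbb R}$ is a stationary irreducible chain on $\{1,\dots,m\}$, with generator $(q_{il})$ and marginal law $\pi$;
- $W$ is a Brownian motion, and $\widetilde N_i$ is a compensated Poisson measure with Lévy measure $\nu_i$, whose density behaves like $c_i|z|^{-1-\beta}$ near zero;
- $X_0$, $Z$, $W$ and the Poisson measures are independent.

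Cheng (2026) assumes that $X$ and $Z$ are read at the same times. In his application they come from two instruments, a collar and a halter, and are paired by time stamp. This raises a question. If the two clocks disagree, how accurately can the records themselves reveal the difference?

We therefore suppose that the data are

$$
\{(X_{t_j},Z_{t_j+\tau})\}_{j=0}^n,\qquad t_j=jh_n,\qquad T_n=nh_n\to\infty,\qquad nh_n^2\to0,\tag{1.2}
$$

and we estimate $\tau$. Small offsets matter. For $\tau<0$, the mean spot variance at times labelled $i$ is $a_i^2+|\tau|\sum_lq_{il}a_l^2+O(\tau^2)$. In general, $\sqrt n$-inference on $a_i^2$ thus needs alignment to within $o(n^{-1/2})$.

The answer depends on what distinguishes the regimes. There are three cases, each with its own signal strength $\omega_n$.

- **Case 1.** The $a_i$ are not all equal. Put $\omega_n=1$.
- **Case 2.** All $a_i$ equal $a$, but the $c_i$ are not all equal. Put $\omega_n=h_n^{1-\beta/2}\log^{-\beta/2}(1/h_n)$.
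- **Case 3.** The regimes share $a_i$ and $c_i$, and differ in the drift or in the rest of the Lévy measure. Put $\omega_n=h_n$.

We prove that the minimax rate is

$$
r_n=h_n\max\{\Lambda_n^{-1},\Lambda_n^{-1/2}\},\qquad \Lambda_n=T_n\omega_n.\tag{1.3}
$$

Resolution below the mesh is therefore possible exactly when $\Lambda_n\to\infty$. In that range we also find the sharp constant and attain it. When $\Lambda_n$ is bounded, we determine only the rate.

We know of no earlier result on this parameter. The closest work concerns the lag between two correlated Itô processes. Hoffmann, Rosenbaum and Yoshida (2013) estimated it at nearly the mesh rate. Koike (2017) showed that the rate is $n^{-3/2}$ for Brownian motions on a unit interval. Both results rest on a nonzero covariation. In (1.1), the covariation of $X$ with every shift of $Z$ is zero. Change-point theory is also related. It includes tests for changes in the jump measure (Hoffmann and Dette, 2019) and recovery of a common break date in panels (Bai, 2010). Table 1 lists the results nearest to ours.

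**Table 1.** Selected results on locating a time shift.

| Reference | Target | Accuracy |
|---|---|---|
| Höpfner and Kutoyants (2010) | Phase of a discontinuous periodic drift, continuous record | $1/T$ |
| Iacus and Yoshida (2012) | One change in volatility | Order of the mesh |
| Hoffmann et al. (2013) | Lag between correlated semimartingales | Nearly the mesh |
| Koike (2017) | Lag between correlated Brownian motions | Below the mesh |
| Shiotani, Hayashi and Koike (2026) | Lag between point processes | A power of $T$ |
| This paper | Offset between state and regime records | (1.3), efficient below the mesh |

Our method stacks the increments around all recorded label changes. A moving-sum statistic first locates the common break in the stack. A likelihood for seven increments per label change then recovers its fractional position. This is possible because switches fall almost uniformly between sampling times. The uniform position acts like dither in quantization (Schuchman, 1964): it makes the mean of every additive window statistic exactly linear in the offset; see (A.3).

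Several ingredients are borrowed. Moving sums are standard for locating discontinuities (Müller, 1992; Eichinger and Kirch, 2018), and kernel features are standard for comparing laws (Gretton et al., 2012). Our nuisance estimators use the comparison of frequencies of Jacod and Todorov (2014). The value of $\omega_n$ in Case 2 is the order of the Fisher information for a stable scale under Brownian noise, found by Aït-Sahalia and Jacod (2008).

Section 2 lists the assumptions. Section 3 defines the estimator and states the results, and Section 4 proves them. Section 5 gives a numerical illustration. Appendix A proves the supporting lemmas.

## 2. Notation and assumptions

### 2.1. Notation

We drop the index $n$ from $h,T,\omega,\Lambda$, and put

$$
L=\log(1/h),\qquad \eta=h^{1-\beta/2},\qquad \epsilon=\eta L^{-\beta/2},\qquad \phi=\tau/h,
$$

$$
\Delta_jX=X_{t_{j+1}}-X_{t_j},\qquad Y_j=\Delta_jX/\sqrt h,\qquad \zeta_j=Z_{t_j+\tau}.
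$$

Since $\beta>1$, we have $\sqrt h=o(\epsilon)$. By (1.2), $Th\to0$.

The letter $e=(i,l)$ denotes an ordered pair of distinct regimes. It is an *edge* if $q_{il}>0$. The number of switches of $Z$ in an interval $V$ is $N(V)$. We write $\mathbb E_j$ for expectation given the whole path of $Z$, the value $X_0$, and the noise up to time $t_j$. The symbol $R_j$ stands for $C(1+X_{t_j}^2)$.

The $N(0,v)$ density is $\varphi_v$. We use the Hellinger distance $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ and the total variation distance $\|P-P'\|\le\sqrt2H(P,P')$. "Whp" means with probability tending to one.

Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, $j$ or $\tau$. Limits are taken along an arbitrary sequence of offsets $\tau=\tau_n$.

### 2.2. Assumptions

The scheme (1.2) and the following conditions hold throughout.

**Assumption 2.1 (Coefficients and offset).** Each $b(\cdot,i)$ is Lipschitz. There are known constants $\bar a,\bar\tau$ such that $0<a_i\le\bar a$ and $|\tau|\le\bar\tau$.

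**Assumption 2.2 (Lévy measures).** For each $i$, $\int z^2\nu_i(dz)<\infty$. On $0<|z|\le1$, the measure $\nu_i$ has density $c_i|z|^{-1-\beta}\{1+O(|z|)\}$, where $c_i>0$ and $1<\beta<2$.

**Assumption 2.3 (Ergodicity).** We have $\sup_{t\ge0}\mathbb EX_t^2<\infty$. The pair $(X,Z)$ has an invariant law $\mu$, and $T^{-1}\int_0^Tf(X_t,Z_t)\,dt\xrightarrow{p}\int f\,d\mu$ for bounded measurable $f$.

**Assumption 2.4 (Identifiability).** The triplets $(b(\cdot,i),a_i,\nu_i)$ are not all equal.

The conditions on the process in Assumptions 2.1–2.3 follow from those of Cheng (2026). We need neither his bound $\beta<8/5$ nor his additional horizon restriction. Assumption 2.4 is necessary, since otherwise $X$ and $Z$ are independent. By irreducibility, a feature that is not common to all regimes differs along some edge.

## 3. Estimation and main results

### 3.1. Window model and information

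Put $C_\beta=\int(1-\cos z)|z|^{-1-\beta}dz$. Let $F(\cdot\,;v,g,\beta)$ be the density with characteristic function $\exp(-v\lambda^2/2-gC_\beta|\lambda|^\beta)$. For $e=(i,l)$ and $0\le u\le1$, define

$$
F_u^e=F\big(\cdot\,;\,ua_i^2+(1-u)a_l^2,\ \eta\{uc_i+(1-u)c_l\},\ \beta\big).
$$

This approximates the law of a scaled increment that spends a fraction $u$ of its interval in regime $i$ and the rest in regime $l$.

A *window* is a set of consecutive lags $\mathcal R=\{k_1,\dots,k_2\}$. Put $u_k(s)=\min\{(s-k)_+,1\}$. For $y\in\mathbb R^{\mathcal R}$ and $t\in[k_1,k_2]$, define

$$
f_s^e(y)=\prod_{k\in\mathcal R}F^e_{u_k(s)}(y_k),\qquad 
p_t^e=\int_t^{t+1}f_s^e\,ds,\qquad 
\dot\ell_t^e=\partial_t\log p_t^e=\frac{f_{t+1}^e-f_t^e}{p_t^e}.\tag{3.1}
$$

If $(\zeta_j,\zeta_{j+1})=e$, then $p_\phi^e$ approximates the law of $\mathbf Y_j=(Y_{j+k})_{k\in\mathcal R}$. Set

$$
I_n^e(t)=\int(\dot\ell_t^e)^2p_t^e,\qquad \mathcal I_n(t)=T\sum_{e=(i,l)}\pi_iq_{il}\,I_n^e(t).
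$$

The score $\dot\ell_t^e$ involves only the coordinates $\lfloor t\rfloor$ and $\lceil t\rceil$. Hence $I_n^e$ does not depend on the window and has period one.

**Proposition 3.1 (Information).** *In Cases 1 and 2, $\mathcal I_n(t)\asymp\Lambda$ uniformly in $t$. The following limits hold uniformly on $[0,1]$.*

*(i) In Case 1, $I_n^e(t)\to I_G^e(t)$, where $I_G^e$ is the information in (3.1) with $F_u^e$ replaced by $\varphi_{ua_i^2+(1-u)a_l^2}$.*

*(ii) In Case 2,*

$$
\frac{I_n^e(t)}{\epsilon}\to\frac{2(c_i-c_l)^2}{\beta a^\beta(2-\beta)^{\beta/2}}
\left\{\frac{(1-t)^2}{c_i+(c_l-c_i)(1-t)^2/2}+\frac{t^2}{c_l+(c_i-c_l)t^2/2}\right\}.
$$

### 3.2. Coarse alignment

Let $\mathcal J=\{j:\bar\tau+2\le t_j\le T-\bar\tau-2\}$. The label changes of type $e$ form the set $\mathcal C_e=\{j\in\mathcal J:(\zeta_j,\zeta_{j+1})=e\}$, and $\mathcal C=\bigcup_e\mathcal C_e$. Write $[x]$ for the least integer power of two that is at least $x$.

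Fix a smooth even function with $\mathbf 1_{\{|z|\ge2\}}\le\chi(z)\le\mathbf 1_{\{|z|\ge1\}}$, and put

$$
\chi_n(y)=\chi\Big(\frac{y}{\bar a\sqrt L}\Big),\qquad 
\widehat\epsilon=\Big[\frac1n\Big\{1+\sum_{j<n}\chi_n(Y_j)\Big\}\Big].
$$

Define $K_x=e^{-x^2}e^{-(\cdot-x)^2}\in L^2(\mathbb R)$ and $\Psi(x)=x^3K_x$. Each increment gives the Hilbert-valued feature

$$
\xi_j=\big(\cos Y_j,\ \ \widehat\epsilon^{-1/2}\chi_n(Y_j),\ \ h^{-1/2}\Psi(\Delta_jX),\ \ Y_jK_{X_{t_j}}\big).
$$

Its coordinates respond to the volatility, the small-jump scale, the whole Lévy measure, and the drift, respectively. With $D=[1/(h\log T)]$, set

$$
\Gamma(k)=\Big(\sum_{j\in\mathcal C_e}\sum_{r=0}^{D-1}(\xi_{j+k+r}-\xi_{j+k-1-r})\Big)_e .
$$

We estimate the signal strength, a grid spacing, and the lag by

$$
\widehat\omega=\max_{k\in D\mathbb Z}\frac{\|\Gamma(k)\|^2}{(TD)^2},\qquad 
\widehat d=D\wedge\big[1\vee(T\widehat\omega)^{-1}\big],\qquad 
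\widehat k\in\mathop{\rm argmax}_{k\in\widehat d\,\mathbb Z}\|\Gamma(k)\|.
$$

Both maxima are restricted to $|k|h\le\bar\tau+1$.

**Proposition 3.2 (Coarse alignment).** *We have $\widehat k-\phi=O_p(1\vee\Lambda^{-1})$. If $\Lambda\to\infty$, then $|\widehat k-\phi|<2$ whp.*

### 3.3. Window likelihood

A Gaussian window likelihood is misspecified at order $\eta$, and $\sqrt T\eta$ need not vanish. We therefore estimate the stable component as well.

Let $\exp\{-\widehat\psi_i(\lambda)\}$ be the average of $\cos(\lambda Y_{j+\widehat k})$ over the $j\in\mathcal J$ with $\zeta_j=i$. With $E_i(\lambda)=4\widehat\psi_i(\lambda)-\widehat\psi_i(2\lambda)$, put

$$
\widehat\beta=\log_2\frac{\sum_iE_i(2)}{\sum_iE_i(1)},\qquad 
\widehat g_i=\frac{E_i(1)}{C_{\widehat\beta}(4-2^{\widehat\beta})},\qquad 
\widehat v_i=2\{\widehat\psi_i(1)-C_{\widehat\beta}\,\widehat g_i\}.
$$

Take $\mathcal R=\{\widehat k-3,\dots,\widehat k+3\}$. Let $\widehat p_t^{\,e}$ be the density in (3.1) with $(\widehat v_i,\widehat g_i,\widehat\beta)$ in place of $(a_i^2,\eta c_i,\beta)$. Our estimator is

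$$
\widehat\tau_n=h\widehat\phi,\qquad 
\widehat\phi\in\mathop{\rm argmax}_{|t-\widehat k|\le3}\ \sum_e\sum_{j\in\mathcal C_e}\log\widehat p_t^{\,e}(\mathbf Y_j).
$$

We set $\widehat\phi=\widehat k$ unless the nuisance estimates are defined and satisfy $\widehat v_i,\widehat g_i>0$ and $1<\widehat\beta<2$.

### 3.4. Efficiency and optimal rates

In both lower bounds below, the competing estimators $\widetilde\tau_n$ may depend on every parameter except $\tau$.

**Theorem 3.3 (Efficiency below the mesh).** *Suppose that $\Lambda\to\infty$.*

*(i) Along every sequence of offsets,*

$$
\mathcal I_n(\tau/h)^{1/2}\,\frac{\widehat\tau_n-\tau}{h}\xrightarrow{\mathcal L}N(0,1).
$$

*(ii) Let $|\tau_0|<\bar\tau$, and let $\varrho\ge0$ be bounded, even, and nondecreasing on $[0,\infty)$. For any estimators $\widetilde\tau_n$,*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\tau-\tau_0|\le Mr_n}
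\mathbb E_\tau\,\varrho\Big(\mathcal I_n(\tau_0/h)^{1/2}\,\frac{\widetilde\tau_n-\tau}{h}\Big)\ge\int\varrho\,\varphi_1 .
$$

**Theorem 3.4 (Minimax rate).** *In all three cases,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|\tau|\le\bar\tau}\mathbb P_\tau(|\widehat\tau_n-\tau|>Mr_n)=0.
$$

*For every $|\tau_0|<\bar\tau$,*

$$
\liminf_{\delta\downarrow0}\,\liminf_{n\to\infty}\ \inf_{\widetilde\tau_n}\ \max_{\tau\in\{\tau_0,\tau_0+2\delta r_n\}}
\mathbb P_\tau(|\widetilde\tau_n-\tau|\ge\delta r_n)\ge\frac12 .
$$

**Remark 3.5 (The transition in Case 2).** Here

$$
r_n=\max\Big\{\frac{(hL)^{\beta/2}}{T},\ \frac{(hL)^{\beta/4}}{\sqrt n}\Big\}.
$$

More active jumps give a faster rate. For $h=n^{-x}$ with $1/2<x<1$, resolution below the mesh is possible exactly when $x<2/(4-\beta)$. The horizon condition of Cheng (2026) implies $T\eta\to0$, so the transition occurs at horizons longer than he allows.

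### 3.5. Feasible studentization

Put $\widehat{\mathcal I}_n=\sum_e\sum_{j\in\mathcal C_e}\{\partial_t\log\widehat p_t^{\,e}(\mathbf Y_j)|_{t=\widehat\phi}\}^2$.

**Corollary 3.6 (Studentization).** *If $\Lambda\to\infty$, then $\widehat{\mathcal I}_n^{1/2}(\widehat\tau_n-\tau)/h\xrightarrow{\mathcal L}N(0,1)$.*

In particular, the common-grid hypothesis $\tau=0$ can be tested against offsets much smaller than one sampling interval.

## 4. Proofs

We prove the results in the order stated. The lemmas used are collected in Appendix A.

### 4.1. Proof of Proposition 3.1

Lemma A.3 gives $\mathcal I_n\asymp\Lambda$ and shows that $I_n^e/\omega$ is Lipschitz uniformly in $n$. It remains to compute the limits for fixed $t\in[0,1]$, with $\mathcal R=\{0,1\}$. We omit $e$.

*Step 1: Case 1.* By (A.1), $f_s$ and $p_t$ converge pointwise to their Gaussian versions. The integrand is at most $B^2p_t$, with $B$ as in Lemma A.3. By (A.1) and (A.2), this is bounded by $C(1+|y|^4)\varphi_{\bar a^2}(y_0)\varphi_{\bar a^2}(y_1)$ plus a function with integral $O(\eta L^2)$. Dominated convergence gives (i).

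*Step 2: Case 2.* Write $\varphi=\varphi_{a^2}$ and $\bar F=\varphi+\eta w$, with $w$ as in Lemma A.2. Put $y_*=a\sqrt{(2-\beta)L}$, so that $\varphi(y_*)\asymp\eta$. We have $f_{t+1}-f_t=G_0+G_1$, where

$$
G_0=(F_1-F_t)(y_0)F_t(y_1),\qquad G_1=F_t(y_0)(F_t-F_0)(y_1).
$$

By (A.1),

$$
\frac{G_0^2}{p_t}\lesssim\frac{\{\eta w(y_0)\}^2}{\bar F(y_0)}\,\bar F(y_1).
$$

Fix $0<\delta<1/2$, and let $\Omega_0=\{|y_0|>(1+\delta)y_*,\ |y_1|\le y_*/2\}$. The complement splits into three regions.

- The region $|y_0|\le(1-\delta)y_*$ contributes $O(\eta^{2-(1-\delta)^2})=o(\epsilon)$ to $\int G_0^2/p_t$.
- The band $||y_0|-y_*|\le\delta y_*$ contributes $O(\delta\epsilon)$.
- The region $|y_0|>(1+\delta)y_*$, $|y_1|>y_*/2$ contributes $o(\epsilon)$.

On $\Omega_0$, uniformly in $u$,

$$
F_u(y_0)\sim\eta\{uc_i+(1-u)c_l\}|y_0|^{-1-\beta},\qquad F_u(y_1)\sim\varphi(y_1).
$$

Since $\int_t^{t+1}u_0(s)\,ds=1-(1-t)^2/2$, we obtain

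$$
\int_{\Omega_0}\frac{G_0^2}{p_t}
=\frac{2\eta}{\beta\{(1+\delta)y_*\}^\beta}\left\{\frac{(c_i-c_l)^2(1-t)^2}{c_i+(c_l-c_i)(1-t)^2/2}+o(1)\right\}.
$$

The same argument applies to $G_1$, with the coordinates exchanged and $\int_t^{t+1}u_1(s)\,ds=t^2/2$. The two main regions are disjoint. By Cauchy–Schwarz, the cross term is therefore $O(\sqrt\delta\,\epsilon)+o(\epsilon)$. Letting $\delta\downarrow0$ proves (ii). ∎

### 4.2. Proof of Proposition 3.2

We split the features into signal and noise. The stacked signal has a single discontinuity, at lag $\phi$, so $\|\Gamma\|$ has a triangular peak there. A maximal inequality for the noise then locates the maximizer. All lags below satisfy $[kh,(k+1)h]\subset[-\bar\tau-2,\bar\tau+2]$.

*Step 1: decomposition.* Let $o_{ij}$ and $F^{(j)}$ be as in Lemma A.1. Under any $\varphi_v$ with $v\le\bar a^2$, the mean of $\chi_n$ is at most $\sqrt h=o(\epsilon)$. Hence Lemma A.2 gives

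$$
\int\chi_nF^{(j)}\sim\epsilon\,\bar a^{-\beta}\sum_io_{ij}c_i\int\chi(z)|z|^{-1-\beta}dz.\tag{4.1}
$$

The function $1-\chi$ is even, smooth, and compactly supported. Fourier inversion and Lemma A.1(iii) give $\mathbb E_j\chi_n(Y_j)=\int\chi_nF^{(j)}+O(\sqrt h\eta R_j)$. The centered average of $\chi_n(Y_j)$ is $O_p(\sqrt{\epsilon/n})=o_p(\epsilon)$. Thus $\widehat\epsilon\asymp\epsilon$ whp.

As a power of two, $\widehat\epsilon$ then takes one of a bounded number of deterministic values. By a union bound, we may treat it as deterministic. Lemma A.1 now yields $\xi_j=\xi^\circ+m_j+\rho_j+\varepsilon_j$, where $\mathbb E_j\varepsilon_j=0$ and

$$
\xi^\circ+m_j=\Big(\int\cos(y)F^{(j)}(y)\,dy,\ \ \widehat\epsilon^{-1/2}\!\int\chi_nF^{(j)},\ \ \sqrt h\sum_io_{ij}\!\int\Psi\,d\nu_i,\ \ \sqrt h\sum_io_{ij}b(X_{t_j},i)K_{X_{t_j}}\Big).
$$

The constant vector $\xi^\circ$ consists of the first two coordinates for regime 1, followed by zeros. It cancels in $\Gamma$. In each of the three cases,

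$$
\|m_j\|\lesssim\sqrt\omega,\qquad\|\rho_j\|\le\sqrt{h\eta L}\,R_j,\qquad\mathbb E_j\|\varepsilon_j\|^2\le R_j.\tag{4.2}
$$

If $Z=i$ throughout $[t_j,t_{j+1}]$, then $m_j=\mathsf m(X_{t_j},i)$, where $\mathsf m(\cdot,i)$ is Lipschitz with constant $C\sqrt h$.

*Step 2: continuity on each side.* Put

$$
A(k)=\frac1T\Big(\sum_{j\in\mathcal C_e}m_{j+k}\Big)_e,\qquad k^-=\lfloor\phi\rfloor-1,\qquad k^+=\lceil\phi\rceil+1.
$$

We claim that

$$
\max\|A(k)-A(k')\|=o_p(\sqrt\omega),\tag{4.3}
$$

where $|k-k'|\le3D$ and either $k,k'\le k^-$ or $k,k'\ge k^+$.

Fix $\delta>0$. Cover $[-\bar\tau-2,\tau]$ and $[\tau+h,\bar\tau+2]$ by $O(1/\delta)$ overlapping subintervals $V$ of length $\delta$. Since $Dh\to0$, we can arrange that one $V$ contains both $[kh,(k+1)h]$ and $[k'h,(k'+1)h]$. Then

$$
\|m_{j+k}-m_{j+k'}\|\lesssim\sqrt\omega\,\Big\{\Theta_j(V)+\int_{t_j+V}|b(X_s,Z_s)|\,ds\Big\}.
$$

Here $\Theta_j(V)$ is the indicator of a switch in $t_j+V$, plus the oscillation there of the martingale part of $X$, truncated at one.

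The Markov property and Doob's inequality give $\mathbb E[\mathbf 1_{\{j\in\mathcal C\}}\Theta_j(V)]\lesssim h\sqrt\delta$. Group these variables into blocks of unit time. The block sums have bounded second moments, and each depends only on $Z$ and the noise increments within a bounded distance. Since $Z$ mixes exponentially, their total has variance $O(T)$. Thus $T^{-1}\sum_{j\in\mathcal C}\Theta_j(V)\le C\sqrt\delta+o_p(1)$ for each $V$.

By Cauchy–Schwarz and Lemma A.1(i), the drift terms contribute at most

$$
\frac{\sqrt\delta}{T}\sum_{j\in\mathcal C}\Big(\int_{|s-t_j|\le\bar\tau+2}b(X_s,Z_s)^2ds\Big)^{1/2}=\sqrt\delta\,O_p(1),
$$

simultaneously for all $V$. Letting $\delta\downarrow0$ proves (4.3).

*Step 3: size of the discontinuity.* Put $J_n=A(k^+)-A(k^-)$. We show that

$$
\|J_n\|\asymp\sqrt\omega\quad\text{whp}.\tag{4.4}
$$

The upper bound follows from (4.2). Since $Th\to0$, whp no two switches in $[0,T]$ lie within $6h$ of each other. Up to $o_p(\sqrt\omega)$, the $(i,l)$ component of $J_n$ is therefore

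$$
\frac1T\sum_\sigma\{\mathsf m(X_\sigma,l)-\mathsf m(X_\sigma,i)\},
$$

where $\sigma$ runs over the switches from $i$ to $l$ in $[0,T]$. For bounded $f$, compensation and Assumption 2.3 give

$$
\frac1T\sum_\sigma f(X_\sigma)\xrightarrow{p}q_{il}\int f(x)\,\mu(dx,\{i\}).
$$

In Case 1, the first coordinate now gives the lower bound in (4.4). In Case 2, the second does, by (4.1).

In Case 3, divide the last two coordinates by $\sqrt h$. Tested against any fixed vector, they converge to

$$
\pi_iq_{il}\int z^3K_z\,(\nu_l-\nu_i)(dz),\qquad q_{il}\int\{b(x,l)-b(x,i)\}K_x\,\mu(dx,\{i\}).
$$

These are Gaussian convolutions of finite signed measures, and such convolution is injective.

Moreover, $\mu(\cdot,\{i\})$ charges every open interval. Indeed, given $X_0$, $Z$ and the jumps, $X_1$ is a continuous function of the Brownian path, and it takes every real value along the paths $W_s=cs$. The full support of Wiener measure and the invariance of $\mu$ prove the assertion. By Assumption 2.4, one of the two limits is nonzero for some edge. This proves (4.4).

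*Step 4: noise.* Define $\mathsf N$ through its increments,

$$
\mathsf N(k+1)-\mathsf N(k)=\Big(\sum_{j\in\mathcal C_e}(\varepsilon_{j+k}+\rho_{j+k})\Big)_e .
$$

Let $d$ be a deterministic divisor of $D$ with $\Lambda d\gtrsim1$. We prove two bounds for lags in $d\mathbb Z$. First, for deterministic $k_0$, $M\ge1$, and $\delta>0$,

$$
\mathbb P\Big(\max_{|k-k_0|\ge Md}\frac{\|\mathsf N(k)-\mathsf N(k_0)\|}{|k-k_0|}>\delta T\sqrt\omega\Big)
\lesssim\frac{\log^2(2M)}{\delta^2M\Lambda d}+o(1).\tag{4.5}
$$

Second,

$$
\max_{|k-k'|\le D}\|\mathsf N(k)-\mathsf N(k')\|=o_p(TD\sqrt\omega).\tag{4.6}
$$

By (4.2) and Lemma A.1(i), the $\rho$-part of each increment has expected norm $O(T\sqrt{h\eta L})=o(T\sqrt\omega/L)$. For (4.5), weight the $r$th increment from $k_0$ by $1/r$ and sum. The weights total $O(L)$. For (4.6), sum over all lags, whose number is $O(D\log T)=O(DL)$. The $\rho$-part is negligible in both bounds.

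The $\varepsilon$-part of $\mathsf N(k)-\mathsf N(k')$ is a sum of martingale differences. The coefficient of $\varepsilon_j$ is determined by $Z$. It is at most $N(V_j)$ for an interval $V_j$ of length $|k-k'|h$ near $t_j$. By Lemma A.1(i), the second moment of the sum is $O(T|k-k'|)$.

The dyadic decomposition of Rademacher and Menshov then bounds the mean square of its maximum over $2^p$ consecutive grid steps by $C(p+1)^22^pTd$. Chebyshev's inequality, summed over dyadic ranges, gives (4.5).

For (4.6), use $O(\log T)$ blocks of $D$ lags, and put $x=\Lambda D$. Then $x\gtrsim T/\log T$ and $D/d\lesssim x$. The probability of exceeding $\delta TD\sqrt\omega$ is $O(\delta^{-2}x^{-1}\log T\log^2x)$, which tends to zero.

*Step 5: localization.* We have

$$
\Gamma(k)=T\sum_{r=0}^{D-1}\{A(k+r)-A(k-1-r)\}+\mathsf N(k+D)-2\mathsf N(k)+\mathsf N(k-D).
$$

By (4.2), (4.3) and (4.6), uniformly over $k\in d\mathbb Z$,

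$$
\Gamma(k)=T(D-|k-\phi|)_+J_n+o_p(TD\sqrt\omega).\tag{4.7}
$$

Take $d=D$ first. Then (4.4) gives $\widehat\omega\asymp\omega$ whp. As in Step 1, we may therefore treat $\widehat d$ as a deterministic $d\asymp1\vee\Lambda^{-1}$. This $d$ is $o(D)$, so (4.7) gives $\widehat k-\phi=o_p(D)$.

When $k$ increases by one, the first term of $\Gamma(k)$ changes by $T\{A(k+D)-2A(k)+A(k-D)\}$. Up to a uniform $o_p(T\sqrt\omega)$, this equals $-TJ_n$ for $k^+\le k\le\phi+D/2$. It equals $TJ_n$ for $\phi-D/2\le k\le k^-$.

Let $k_0$ be the first multiple of $d$ with $k_0\ge k^+$. Apply (4.5) at $k_0$ and $k_0\pm D$. Outside the three exceptional events, $\widehat k\ge k_0+Md$ implies

$$
\Gamma(\widehat k)-\Gamma(k_0)=-T(\widehat k-k_0)(J_n+z_n),\qquad\|z_n\|\le\{4\delta+o_p(1)\}\sqrt\omega .
$$

Also, $\Gamma(\widehat k)+\Gamma(k_0)=2TD\{J_n+o_p(\sqrt\omega)\}$. For small $\delta$, the inner product of these two vectors is negative whp. This contradicts $\|\Gamma(\widehat k)\|\ge\|\Gamma(k_0)\|$. The other side is handled in the same way, starting from the last multiple of $d$ not exceeding $k^-+1$.

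Letting $M\to\infty$ gives $\widehat k-\phi=O_p(d)$. If $\Lambda\to\infty$, then $d=1$, and the bound in (4.5) vanishes already for $M=1$. In that case $\lfloor\phi\rfloor\le\widehat k\le\lceil\phi\rceil+1$ whp. ∎

### 4.3. Proof of Theorem 3.3

We first bound the nuisance errors and expand the likelihood at the true nuisance values. We then show that estimating these values has no first-order effect. The same expansion gives the lower bound.

Since $\Lambda\to\infty$, we are in Case 1 or 2. By Proposition 3.2, $\widehat k$ is whp one of the at most four integers $k$ with $|k-\phi|<2$. It suffices to obtain, for each such $k$, an expansion whose leading term does not depend on $k$.

*Step 1: nuisance parameters.* There are $O_p(T)$ indices with $\zeta_j=i$ for which $Z$ is not identically $i$ on $[t_{j+k},t_{j+k+1}]$. They change the average of $\cos(\lambda Y_{j+k})$ by $O_p(h)$. On the other indices, Lemma A.1(iii) bounds the bias by $O_p(\sqrt h\eta)$, and the martingale part is $O_p(n^{-1/2})$. Each of these terms is $O_p(\eta/\sqrt T)$. Hence, for $\lambda\in\{1,2,4\}$,

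$$
\widehat\psi_i(\lambda)=a_i^2\lambda^2/2+\eta c_iC_\beta\lambda^\beta+O_p(\eta/\sqrt T).
$$

It follows that $E_i(\lambda)=\eta c_iC_\beta(4-2^\beta)\lambda^\beta+O_p(\eta/\sqrt T)$. Therefore

$$
|\widehat v_i-a_i^2|+|\widehat g_i-\eta c_i|+\eta|\widehat\beta-\beta|=O_p(\eta/\sqrt T).\tag{4.8}
$$

*Step 2: oracle likelihood.* By Lemma A.4, for statements about the labels and the vectors $\mathbf Y_j$, we may assume that these vectors are conditionally independent with densities $p_\phi^e$. We condition on the labels and use $|\mathcal C_e|/T\xrightarrow{p}\pi_iq_{il}$. Put

$$
\mathbb S(t)=\sum_e\sum_{j\in\mathcal C_e}\dot\ell_t^e(\mathbf Y_j).
$$

By Lemma A.3, the fourth moments of the terms of $\mathbb S(\phi)$ sum to $O(\Lambda)$. Lyapunov's theorem gives

$$
\mathcal I_n(\phi)^{-1/2}\,\mathbb S(\phi)\xrightarrow{\mathcal L}N(0,1).\tag{4.9}
$$

The same lemma shows that $\mathbb S(t)$ and $\partial_t\mathbb S(t)$ have variances $O(\Lambda)$, uniformly in $t$. The mean of $\int_\phi^t\mathbb S$ is minus a sum of Kullback–Leibler divergences, each at least $2H^2$. Integrating the first variance bound and using Lemma A.3(iii), we get

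$$
\int_\phi^t\mathbb S\le-c\Lambda(t-\phi)^2+O_p(\sqrt\Lambda)\tag{4.10}
$$

uniformly over $|t-k|\le3$, for some $c>0$.

Now let $\delta_n\to0$. Integrating the second variance bound and using Lemma A.3(ii), we get, uniformly over $|t-\phi|\le\delta_n$,

$$
\mathbb S(t)=\mathbb S(\phi)-(t-\phi)\,\mathcal I_n(\phi)\{1+o_p(1)\}+o_p(\sqrt\Lambda).\tag{4.11}
$$

*Step 3: feasible score.* Restrict to the event that the left side of (4.8) is at most $M\eta/\sqrt T$ for every $i$. Constants may now depend on $M$, which is sent to infinity at the end. Put $\bar w(y)=\prod_{r\in\mathcal R}(1+y_r^2)^{-1}$.

Lemma A.2 gives $|\widehat f_s-f_s|\lesssim\eta T^{-1/2}\bar w$ and $|\partial_t\log\widehat p_t|\lesssim L$. We use the identity

$$
\partial_t\log\widehat p_t-\dot\ell_t=\frac{\partial_t\widehat p_t-\partial_tp_t}{p_t}-(\partial_t\log\widehat p_t)\,\frac{\widehat p_t-p_t}{p_t}.
$$

Since $\partial_tp_t=f_{t+1}-f_t$, the left side is bounded in absolute value by the nonrandom function

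$$
\mathcal E_t=CL\min\{1,\ \eta T^{-1/2}\,\bar w/p_t\}.
$$

For $|t-\phi|\le\delta_n$, Lemma A.3 gives $p_\phi/p_t\le e^{CL\delta_n}=h^{-o(1)}$. The function $\bar w$ is integrable, and $\eta/\sqrt\omega$ decays as a power of $h$. Hence

$$
\sum_{j\in\mathcal C}\ \sup_{|t-\phi|\le\delta_n}\mathcal E_t(\mathbf Y_j)=O_p\big(\sqrt T\eta L\,h^{-o(1)}\big)=o_p(\sqrt\Lambda/L).\tag{4.12}
$$

Over the full range $|t-k|\le3$, the corresponding sum is $o_p(\Lambda)$. In Case 2 this follows as above, since $p_\phi/p_t\lesssim1$. In Case 1, we have $p_t\ge e^{-C\sqrt L}$ on $\{\max_r|y_r|\le L^{1/4}\}$, and the complement has probability $o(1/L)$. Thus $\int(\sup_t\mathcal E_t)\,p_\phi\to0$, which suffices because $\Lambda=T$.

*Step 4: limit law.* By Step 3, the feasible log-likelihood ratio satisfies (4.10) with remainder $o_p(\Lambda)$. Hence $\widehat\phi-\phi\xrightarrow{p}0$. Whp the maximizer is interior, so the feasible score vanishes there. Choose $\delta_n\to0$ so slowly that $|\widehat\phi-\phi|\le\delta_n$ whp. Then (4.11) and (4.12) give

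$$
\mathcal I_n(\phi)^{1/2}(\widehat\phi-\phi)=\mathcal I_n(\phi)^{-1/2}\,\mathbb S(\phi)+o_p(1).
$$

The score $\mathbb S(\phi)$ does not depend on $k$. Part (i) follows from (4.9).

*Step 5: lower bound.* Put $\phi=\tau_0/h$ and $\mathcal R=\{\lfloor\phi\rfloor-3,\dots,\lfloor\phi\rfloor+3\}$. The labels have the same law under every $\mathbb Q_t$ of Lemma A.4. Step 2 applies to this experiment, which has only $O_p(1)$ additional windows. Integrating (4.11) gives, for fixed $x$,

$$
\log\frac{d\mathbb Q_{\phi+x/\sqrt{\mathcal I_n(\phi)}}}{d\mathbb Q_\phi}=xS_n-\frac{x^2}2+o_p(1),\qquad S_n\xrightarrow{\mathcal L}N(0,1).
$$

Under such an expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that all estimators $\widetilde x_n$, possibly randomized, satisfy

$$
\lim_{M\to\infty}\liminf_n\sup_{|x|\le M}\mathbb E_x\varrho(\widetilde x_n-x)\ge\int\varrho\,\varphi_1 .
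$$

Apply it to $\widetilde\tau_n$ composed with the kernel of Lemma A.4. The loss is bounded, so the risk changes by $O((Th)^{1/3})=o(1)$. This proves (ii). ∎

### 4.4. Proof of Theorem 3.4

The upper bound combines the preceding results. The lower bound compares two offsets.

*Step 1: upper bound.* Pass to a subsequence on which $\Lambda$ is bounded or tends to infinity. In the first case, use Proposition 3.2 and $|\widehat\phi-\widehat k|\le3$. In the second, use Theorem 3.3(i) and $\mathcal I_n\asymp\Lambda$. The sequence of offsets was arbitrary, so the bound is uniform.

*Step 2: lower bound.* Let $\delta\le1/2$, $\phi=\tau_0/h$, and $x=2\delta r_n/h$. Choose a window with $[\phi,\phi+x]\subset[k_1,k_2]$ and $|\mathcal R|\le x+3$. For large $n$ we have $Tr_n\le1$, so $Th|\mathcal R|\le2\delta+o(1)$.

In Case 3, $\mathbb Q_\phi=\mathbb Q_{\phi+x}$. In Cases 1 and 2, Lemma A.3(iv) gives

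$$
H^2(\mathbb Q_\phi,\mathbb Q_{\phi+x})\lesssim\Lambda\min(x,x^2)\lesssim\delta .
$$

By Lemma A.4, the two laws of the data are within $C\delta^{1/3}+o(1)$ in total variation. The events $\{|\widetilde\tau_n-\tau|<\delta r_n\}$ for the two offsets are disjoint. One of the two error probabilities is therefore at least $1/2-C\delta^{1/3}-o(1)$. ∎

### 4.5. Proof of Corollary 3.6

Both scores are $O(L)$. By (4.12), replacing the feasible score by $\dot\ell^e_{\widehat\phi}$ changes $\widehat{\mathcal I}_n$ by $o_p(\Lambda)$. By Lemma A.3(ii), replacing $\widehat\phi$ by $\phi$ changes it by at most

$$
2|\widehat\phi-\phi|\sum_{j\in\mathcal C}(2B^2+3B^3)(\mathbf Y_j)=o_p(\Lambda).
$$

Given the labels, the remaining sum has mean $\mathcal I_n(\phi)\{1+o_p(1)\}$ and variance $O_p(\Lambda)$. Thus $\widehat{\mathcal I}_n/\mathcal I_n(\phi)\xrightarrow{p}1$, and Slutsky's theorem applies. ∎

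## 5. Numerical illustration

The Gaussian information has simple bounds. Let $\vartheta>1$ be the ratio of the larger to the smaller of $a_i^2$ and $a_l^2$. Then, for every $t$,

$$
\frac{(\vartheta-1)^2}{4\vartheta^2+(\vartheta-1)^2/12}\le I_G^e(t)\le\frac{(\vartheta-1)^2}{2\vartheta}.
$$

The lower bound is the Cramér–Rao inequality for $y_0^2+y_1^2$, with $t\in[0,1]$. Its mean has slope $a_i^2-a_l^2$, and its variance is at most $4\max(a_i^4,a_l^4)+(a_i^2-a_l^2)^2/12$. The upper bound is the information when the position $s-t$ is also observed.

The cattle record in Cheng (2026) has a mesh of 102 milliseconds and 1,337 label changes. Its fitted volatilities, 45.75 and 75.90, give $\vartheta\approx2.75$ and $0.10\le I_G^e\le0.56$. With these values, Theorem 3.3 gives an asymptotic standard error between 3 and 9 milliseconds. This calculation takes the fitted model at face value. We have not reanalysed the data or run simulations.

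## Appendix A. Preliminary lemmas

### A.1. One-step bounds

Let $o_{ij}$ be the fraction of $[t_j,t_{j+1}]$ spent in regime $i$, and put

$$
F^{(j)}=F\Big(\cdot\,;\ \sum_io_{ij}a_i^2,\ \eta\sum_io_{ij}c_i,\ \beta\Big).
$$

**Lemma A.1.**

*(i) If $t\ge0$ and $V\subset[t-C_0,t+C_0]$ is an interval, with $C_0$ fixed, then $\mathbb E[(1+X_t^2)N(V)^2]\lesssim|V|$.*

*(ii) The conditional law of $Y_j$ under $\mathbb E_j$ has squared Hellinger distance at most $hR_j$ from $F^{(j)}$.*

*(iii) $|\mathbb E_j\cos(\lambda Y_j)-\int\cos(\lambda y)F^{(j)}(y)\,dy|\le(1+\lambda^2)\sqrt h\,\eta R_j$.*

*(iv) We have $\mathbb E_jY_j^2+h^{-1}\mathbb E_j\|\Psi(\Delta_jX)\|^2\le R_j$, and*

$$
\mathbb E_jY_j=\sqrt h\sum_io_{ij}b(X_{t_j},i)+O(hR_j),\qquad 
\mathbb E_j\Psi(\Delta_jX)=h\sum_io_{ij}\int\Psi\,d\nu_i+O(h^{3/2}R_j).
$$

*Proof.* (i) Put $t'=(t-C_0)_+$. Given $Z$ and the past at $t'$, Gronwall's inequality bounds the mean of $X_t^2$ by $C(1+X_{t'}^2)$. Given $X_{t'}$, the count $N(V)$ is dominated by a Poisson variable of mean $C|V|$. This follows from the Markov property if $t'>0$, and from independence if $t'=0$.

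(ii) The signed measure $\bar\nu_i(dz)=\nu_i(dz)-c_i|z|^{-1-\beta}dz$ has density $O(|z|^{-\beta})$ near zero and a finite absolute first moment. The jump term of (1.1) is therefore the principal-value sum of the jumps, plus a bounded drift. Include that drift in $b$.

Condition on $Z$ and the jumps. By Girsanov's theorem, removing the drift on one interval costs relative entropy at most $\frac12\mathbb E_j\int(b/a)^2ds\le hR_j$.

Poisson measures with intensities $\lambda_1,\lambda_2$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{d\lambda_1}-\sqrt{d\lambda_2})^2\}$. By Assumption 2.2, this integral is finite for $\nu_i$ and $c_i|z|^{-1-\beta}dz$. Replacing the jump measure by the stable one thus costs $O(h)$ in $H^2$. After both changes, $Y_j$ has density $F^{(j)}$.

(iii) Gronwall's inequality gives $\mathbb E_j|X_s-X_{t_j}|^2\le hR_j$ for $s\in[t_j,t_{j+1}]$. Freezing the state in the drift changes $Y_j$ by $O(hR_j)$ in conditional mean absolute value. The frozen increment has characteristic function $\exp(-\lambda^2\sum_io_{ij}a_i^2/2-x+\mathrm i\theta)$, where

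$$
x=h\sum_io_{ij}\int\{1-\cos(\lambda z/\sqrt h)\}\,\nu_i(dz).
$$

The stable measure gives exactly the corresponding exponent of $F^{(j)}$. The measure $\bar\nu_i$ changes $x$ by at most $Ch(1+|\lambda/\sqrt h|^{\beta-1})\lesssim(1+|\lambda|)\sqrt h\eta$. Only the drift and $\bar\nu_i$ contribute to $\theta$, so $\theta^2\le\lambda^2hR_j$. Take real parts and use $h\le\sqrt h\eta$.

(iv) The claims for $Y_j$ follow from the increment bound in the proof of (iii). Also, $\|\Psi(x)\|\lesssim|x|$. The map $\Psi$ has three bounded derivatives, and $\Psi(0)=\Psi'(0)=\Psi''(0)=0$. In Itô's formula for $\Psi(X_s-X_{t_j})$, the drift therefore differs from $\int\Psi\,d\nu_{Z_s}$ by at most $C(1+|X_s|)|X_s-X_{t_j}|$. This has conditional mean at most $\sqrt hR_j$. ∎

### A.2. Densities and window scores

Put $w(y)=(1+y^2)^{-(1+\beta)/2}$ and

$$
\mathcal Lf(y)=\frac12\int\{f(y+z)+f(y-z)-2f(y)\}|z|^{-1-\beta}dz .
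$$

**Lemma A.2.** *Let $(v,\beta)$ range over a compact subset of $(0,\infty)\times(1,2)$, and let $g>0$ be small. Uniformly in these parameters, $|\mathcal L\varphi_v|\lesssim w$, and $|y|^{1+\beta}\mathcal L\varphi_v(y)\to1$ as $|y|\to\infty$. The density $F=F(\cdot\,;v,g,\beta)$ satisfies*

$$
F=\varphi_v+g\mathcal L\varphi_v+O(g^2w),\qquad F\asymp\varphi_v+gw,\tag{A.1}
$$

$$
|\partial_v\log F|\lesssim\min\{1+y^2,\log(1/g)\},\qquad|\partial_g\log F|\lesssim\frac{w}{\varphi_v+gw}.\tag{A.2}
$$

*Moreover, $F+|\partial_vF|+|\partial_gF|+g^{-1}|\partial_\beta F|\lesssim(1+y^2)^{-1}$.*

*Proof.* If $|f|+|f''|\lesssim w$, then $|\mathcal Lf|\lesssim w$. To see this, use Taylor's formula for $|z|\le1$ and $w*w\lesssim w$ for $|z|>1$. This applies to $w$, to the derivatives of $\varphi_v$, and then to $\mathcal L\varphi_v$. In particular, Gronwall's inequality gives $e^{g\mathcal L}w\le e^{Cg}w$.

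For large $|y|$, $\mathcal L\varphi_v(y)$ equals $\int_{|z|>1}\varphi_v(y+z)|z|^{-1-\beta}dz$ up to terms with Gaussian decay. This gives the tail limit.

Since $F=e^{g\mathcal L}\varphi_v$, Taylor's formula in $g$ gives the expansion in (A.1). The two-sided bound follows from the tail limit for large $|y|$, and from positivity of $\varphi_v$ for bounded $|y|$.

Similarly, $\partial_gF=O(w)$ and $2\partial_vF=\varphi_v''+O(gw)$. These imply (A.2), because $(1+y^2)\varphi_v\le gw$ once $y^2\ge C\log(1/g)$.

Finally, let $\widehat F$ be the characteristic function of $F$. Since $\beta>1$, the functions $\widehat F$, $\partial_v\widehat F$, $\partial_g\widehat F$ and $g^{-1}\partial_\beta\widehat F$ are bounded in the Sobolev space $W^{2,1}(\mathbb R)$. Fourier inversion gives the last claim. ∎

**Lemma A.3.** *Consider Case 1 or 2, and put $B(y)=\sum_{k\in\mathcal R}\max_e\sup_u|\partial_u\log F_u^e(y_k)|$. In (i)–(iii), let $|\mathcal R|$ be bounded.*

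*(i) $B\lesssim L$ in Case 1, and $B\lesssim1$ in Case 2. For each fixed $p\ge2$, $\sup_s\int B^pf_s^e\lesssim\omega$.*

*(ii) We have $|\dot\ell_t^e|\le B$. The map $t\mapsto\dot\ell_t^e$ is Lipschitz with constant $2B+3B^2$, and $I_n^e$ is Lipschitz with constant $C\omega$. Also,*

$$
\int\dot\ell_t^e\,p_\phi^e=-(t-\phi)I_n^e(\phi)+O\{\omega(t-\phi)^2\}.
$$

*(iii) For some edge $e$, $H^2(p_t^e,p_{t'}^e)\gtrsim\omega(t-t')^2$ and $I_n^e(t)\gtrsim\omega$.*

*(iv) For windows of any length and $x>0$, $H^2(p_t^e,p_{t+x}^e)\lesssim\omega\min(x,x^2)$.*

*Proof.* We omit $e$.

(i) In Case 1, (A.2) gives $B\lesssim\sum_k\min(1+y_k^2,L)$. By (A.1), its $p$th moment is $O(1+\eta L^p)=O(1)$.

In Case 2, each term of $B$ is at most $C\eta w/(\varphi_{a^2}+\eta w)$, which is bounded. It suffices to bound $\int(\eta w)^2/(\varphi_{a^2}+\eta w)$. The range $|y|\le\frac a2\sqrt{(2-\beta)L}$ contributes $O(\eta^{7/4})$, and its complement contributes $O(\epsilon)$.

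(ii) Since $|\partial_s\log f_s|\le B$, we have $|\dot\ell_t|\le B$. We also have

$$
p_t\ge\max(f_t,f_{t+1})\int_0^1e^{-Bs}ds\ge\frac{\max(f_t,f_{t+1})}{1+B}.
$$

Differentiating (3.1) then gives $|\partial_t\dot\ell_t|\le2B(1+B)+B^2$ for noninteger $t$. By (i), $\partial_tI_n=\int(2\dot\ell_t\,\partial_t\dot\ell_t+\dot\ell_t^3)p_t=O(\omega)$. Finally, $\int\dot\ell_tp_t=0$, so

$$
\int\dot\ell_tp_\phi=-\int_\phi^t\!\!\int\dot\ell_t\dot\ell_sp_s\,dy\,ds=-\int_\phi^t\{I_n(s)+O(\omega|t-s|)\}\,ds .
$$

(iii) The list $(u_k(t+1))_{k\in\mathcal R}$ is the list $(u_k(t))_{k\in\mathcal R}$ with one zero removed and a one added. Hence, for bounded $\psi$ and $G(y)=\sum_k\psi(y_k)$,

$$
\int G\,(p_t-p_{t'})=(t-t')\int\psi\,(F_1-F_0).\tag{A.3}
$$

In Case 1, take $\psi=\cos$ and an edge with $a_i\ne a_l$. In Case 2, take $\psi=\chi_n$ and an edge with $c_i\ne c_l$, and use (4.1). In both cases, $|\int\psi(F_1-F_0)|\asymp\omega$ and $\int G^2p_t\lesssim\omega$.

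By Cauchy–Schwarz, the square of the left side of (A.3) is at most $4H^2(p_t,p_{t'})\int G^2(p_t+p_{t'})$. Likewise, $(\int G\dot\ell_tp_t)^2\le I_n(t)\int G^2p_t$. Both claims follow.

(iv) The one-coordinate bound in (i) gives $H^2(F_u,F_{u'})\lesssim\omega(u-u')^2$. The function $H^2$ is jointly convex and subadditive over products. Hence

$$
H^2(p_t,p_{t+x})\lesssim\omega\sup_s\sum_k\{u_k(s+x)-u_k(s)\}^2 .
$$

The differences are nonnegative, sum to $x$, and are each at most $\min(x,1)$. ∎

### A.3. Reduction to independent windows

Fix a window $\mathcal R=\{k_1,\dots,k_2\}$ with $h\max(|k_1|,|k_2|)\le\bar\tau+1$. For $\phi\in[k_1,k_2]$, define a law $\mathbb Q_\phi$ as follows. Draw the labels $\zeta_j$ for $-\bar\tau-2\le t_j\le T+\bar\tau+2$ from their stationary law. For each label change of type $e$, draw an independent vector with density $p_\phi^e$.

**Lemma A.4.** *There is a Markov kernel, not depending on $\phi$, that maps $\mathbb Q_\phi$ to a law within $C(Th|\mathcal R|)^{1/3}$, in total variation, of the law of the data at offset $h\phi$. The joint law of the labels and $(\mathbf Y_j)_{j\in\mathcal C}$ is within the same distance of the corresponding marginal of $\mathbb Q_\phi$.*

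*Proof.* We first replace the increments inside the windows by their ideal versions. We then integrate out the switching times.

*Step 1: a sequential Hellinger bound.* Let $P$ and $P'$ be laws of a finite sequence. Let $H_j$ be the Hellinger distance between their $j$th conditional laws given the past. Then

$$
\|P-P'\|\le C\Big(\mathbb E_P\sum_jH_j^2\Big)^{1/3}.\tag{A.4}
$$

This is a simple form of the Hellinger-process bounds of Jacod and Shiryaev (2003, Chapter V). To prove it, fix $0<\delta<1$. Let $P''$ use the kernels of $P'$ while $\sum_{r\le j}H_r^2\le\delta$, and those of $P$ afterwards. Along every path, the product of the conditional affinities of $P$ and $P''$ is at least $1-\delta$. Hence $H^2(P,P'')\le\delta$.

The laws $P'$ and $P''$ agree on $\{\sum_jH_j^2\le\delta\}$. Therefore $\|P-P'\|\le2\sqrt{2\delta}+\delta^{-1}\mathbb E_P\sum_jH_j^2$. Optimizing over $\delta$ gives (A.4).

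*Step 2: replacement inside the windows.* Let $\mathcal W$ consist of the indices $j+k\in\{0,\dots,n-1\}$, where $j$ is a label change and $k\in\mathcal R$. Given $Z$, generate the increments successively. Use the true transition law outside $\mathcal W$, and use $F^{(j)}$ for $j\in\mathcal W$.

The event $\{j\in\mathcal W\}$ requires a switch in a fixed interval of length $h|\mathcal R|$ near $t_j$. Lemma A.1(i)–(ii) gives

$$
\mathbb E\sum_jH_j^2\le h\sum_j\mathbb E[R_j\mathbf 1_{\{j\in\mathcal W\}}]\lesssim Th|\mathcal R|.
$$

By (A.4), the replacement changes the joint law of $Z$ and the data by $O((Th|\mathcal R|)^{1/3})$.

*Step 3: switching times.* Outside an event of probability $O(Th|\mathcal R|)$, no label interval contains two switches, and the windows of different label changes are disjoint. Each switch then lies in its own window. The regime outside the windows is determined by the labels, in the same way for all $\phi\in[k_1,k_2]$.

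A label change of type $(i,l)$ at $j$ comes from a switch at time $(j+\phi+U_j)h$. Given the labels and the preceding event, the $U_j$ are independent. Their densities on $(0,1]$ are proportional to $\exp[h\{q_{ii}u+q_{ll}(1-u)\}]$. Replacing them by uniform variables costs $O(Th)$ in total variation. The window vectors then have the independent densities $p_\phi^e$.

The kernel takes the labels and the window vectors, draws $X_0$, and builds the path forward. It inserts the given increments inside the windows and uses the true single-regime transitions elsewhere. If the windows overlap, it is defined arbitrarily. This construction does not involve $\phi$. Reading the windows from its output returns the input vectors, which proves the second assertion. ∎
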